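# SHARP SUBOPTIMALITY BOUNDS FOR STATIONARY POINTS IN COLLOCATED CONTROL OF STATIC ELASTOPLASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking problems for static elastoplasticity with linear kinematic hardening are nonconvex. We ask how far a stationary point can be from the global minimum, and we answer in terms of the ratio $K$ of elastic to elastoplastic stiffness. If the loads are unconstrained and collocated with the observation, every C-stationary point is globally optimal up to the factor $(K+1)^2/(4K)$, whatever the body, the target and the control cost. The constant is sharp, even among strict local minimizers. In the same setting, one convex problem yields a control that is optimal up to the smaller factor $(\sqrt K+1)^2/(4\sqrt K)$. If volume forces and tractions are controlled but the displacement is tracked only in the volume, a bound persists when tractions are sufficiently expensive. Without such a restriction there is no bound in terms of $K$.

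**Key words.** optimal control, elastoplasticity, variational inequality of the second kind, C-stationarity, global optimality, Kantorovich constant

## 1. Introduction

Let a body $\Omega\subset\mathbb R^3$ be held fixed on a part $\Gamma_D$ of its boundary, and let $\Gamma_N$ be the remaining part. Write $\mathbb S$ for the symmetric $3\times3$ matrices and $\mathbb Q$ for the trace-free ones among them, and set
$$V=\{v\in H^1(\Omega;\mathbb R^3):v=0\text{ on }\Gamma_D\},\qquad S=L^2(\Omega;\mathbb S),\qquad Q=L^2(\Omega;\mathbb Q).$$
Under a load $\ell\in V'$, the displacement $u\in V$ and the plastic strain $p\in Q$ satisfy
$$a(u,p;v-u,q-p)+j(q)-j(p)\ge\langle\ell,v-u\rangle\quad\text{for all }(v,q)\in V\times Q,\tag{1.1}$$
where
$$a(u,p;v,q)=(\mathbb C(\varepsilon(u)-p),\varepsilon(v)-q)_\Omega+(\mathbb Hp,q)_\Omega,\qquad j(p)=\tilde\sigma_0\int_\Omega|p|\,dx .$$
Here $\mathbb C$ is the elasticity tensor, $\mathbb H$ the hardening modulus and $\tilde\sigma_0$ the yield stress.

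De los Reyes, Herzog and Meyer [2016], cited as DHM below, study the problem
$$\begin{aligned}&\text{Minimize}\quad J(f,g)=\tfrac12\|u-u_d\|_\Omega^2+\tfrac{\nu_1}2\|f\|_\Omega^2+\tfrac{\nu_2}2\|g\|_{\Gamma_N}^2\\&\text{s.t. (1.1) with }\langle\ell,v\rangle=(f,v)_\Omega+(g,v)_{\Gamma_N}.\end{aligned}\tag{1.2}$$
They derive an optimality system by Huber smoothing and identify it with the C-stationarity system of Herzog et al. [2012]. This ranks their system among other *necessary* conditions. Their computations, in turn, apply Newton's method without globalization, and so return some solution of a regularized first-order system. This suggests measuring the strength of the system in another way: *by how much can the objective at one of its solutions exceed the global minimum?*

We need only part of the system. Call $(f,g)$ *stationary* if there are $(w,r)\in V\times Q$ and $\pi\in Q$ with
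$$\begin{gathered}a(v,q;w,r)+(\pi,q)_\Omega=-(u-u_d,v)_\Omega\quad\text{for all }(v,q)\in V\times Q,\\ \nu_1f=w\ \text{ in }\Omega,\qquad\nu_2g=w\ \text{ on }\Gamma_N,\qquad(\pi,r)_\Omega\ge0.\end{gathered}\tag{1.3}$$
All C-stationary points, and hence all local minimizers, have this property [DHM, Theorems 1.1 and 7.2, Remark 6.5].

The answer involves a single material constant,
$$K:=1+\operatorname*{ess\,sup}_{x\in\Omega}\ \max_{q\in\mathbb Q\setminus\{0\}}\frac{q:\mathbb C(x)q}{q:\mathbb H(x)q}.\tag{1.4}$$
For a homogeneous isotropic material with shear modulus $\mu$ and $\mathbb H=k_1\mathbb I$, the number $K=1+2\mu/k_1$ is the ratio of the two slopes of the shear stress–strain curve. For $k\ge1$ we put
$$\kappa(k)=\frac{(k+1)^2}{4k},\qquad\alpha(k)=\frac{k-1}{k+1},\qquad\text{so that}\quad 1-\alpha(k)^2=\frac1{\kappa(k)}.$$

The result is simplest when control and observation are *collocated*, that is, when one tracks the displacements on which the controlled loads do work. Let $U$ be a real Hilbert space, let $B:U\to V'$ be linear and bounded, and define $B^*:V\to U$ by $(z,B^*v)_U=\langle Bz,v\rangle$. Given $y_d\in U$, $\nu>0$ and a dead load $\ell_0\in V'$, consider
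$$\text{Minimize}\quad J(z)=\tfrac12\|B^*u-y_d\|_U^2+\tfrac\nu2\|z\|_U^2\quad\text{s.t. (1.1) with }\ell=\ell_0+Bz.\tag{1.5}$$
This covers (1.2) with $\Gamma_N=\emptyset$, traction control with tracking on the loaded face, and finitely many actuators with matching sensors. As in (1.3), $z$ is *stationary* if there are $w,r,\pi$ with
$$\begin{gathered}a(v,q;w,r)+(\pi,q)_\Omega=-(B^*u-y_d,B^*v)_U\quad\text{for all }(v,q)\in V\times Q,\\ \nu z=B^*w,\qquad(\pi,r)_\Omega\ge0.\end{gathered}\tag{1.6}$$
The following theorems hold under the assumptions of Section 2.

**Theorem 1.1.** *Every stationary point $z$ of (1.5) satisfies*
$$J(z)\le\kappa(K)\,\inf J .$$
*For every $K>1$, equality occurs for a homogeneous isotropic cube with one actuator.*

In (1.2) the tractions have no matching observation. To quantify the mismatch, write $\|\varepsilon\|_{\mathbb C}^2=(\mathbb C\varepsilon,\varepsilon)_\Omega$ and let $c_\Gamma$ be the best constant in the trace inequality
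$$\|v\|_{\Gamma_N}^2\le c_\Gamma\|v\|_\Omega\|\varepsilon(v)\|_{\mathbb C},\qquad v\in V.\tag{1.7}$$

**Theorem 1.2.** *Consider (1.2), and set $\omega=c_\Gamma\sqrt{K/2}\;\nu_1^{3/4}/\nu_2$.*

*(a) If $\omega<2/(K-1)$, every stationary point satisfies*
$$J(f,g)\le\frac{\inf J}{1-\alpha(K)^2(1+\omega)^2}.$$
*For $\Gamma_N=\emptyset$ we have $\omega=0$, and the factor is $\kappa(K)$.*

*(b) For every $K>1$ there are instances with $\Gamma_N=\emptyset$ and a layered isotropic material in which $J/\inf J$, evaluated at a strict local minimizer, is arbitrarily close to $\kappa(K)$.*

*(c) For every $K>1$ there are instances with $\Gamma_N\neq\emptyset$ and a graded isotropic material in which $J/\inf J$, evaluated at a strict local minimizer, is arbitrarily large.*

For the collocated problem, a convex problem gives a better guarantee than local optimality does. For $y\in U$ let $w_y\in V$ solve $(\mathbb C\varepsilon(w_y),\varepsilon(v))_\Omega=(y,B^*v)_U$ for all $v\in V$. The elastic compliance $Ny:=B^*w_y$ is self-adjoint and positive semidefinite.

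**Theorem 1.3.** *In the setting of (1.5), let $(\hat u,\hat p)\in V\times Q$ minimize the strongly convex functional*
$$\tfrac12a(u,p;u,p)+j(p)-\langle\ell_0,u\rangle+\frac{\sqrt K}{2\nu}\big(B^*u-y_d,\,N(B^*u-y_d)\big)_U,\tag{1.8}$$
*and put $\hat z=-\nu^{-1}\sqrt K\,N(B^*\hat u-y_d)$. Then $(\hat u,\hat p)$ is the state of $\hat z$, and*
$$J(\hat z)\le\kappa(\sqrt K)\,\inf J.$$
*For every $K>1$, equality occurs for a homogeneous isotropic cube with one actuator.*

For the material used in [DHM, Section 8] one has $K\approx2.604$. In any collocated problem for this material, every stationary point is therefore within 24.7% of the global minimum. Problem (1.8), which is a forward problem with an added linear spring support, comes within 5.9%.

The results also rank the stationarity concepts. By Theorem 1.2(b), no necessary optimality condition has a better worst-case factor in terms of $K$ than C-stationarity. If its sign condition is dropped, no factor is left at all (Remark 7.1).

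Earlier work on (1.2) is local. Herzog et al. [2013] obtain B-stationarity, and strong stationarity for a modified problem. Betz and Meyer [2015] give second-order sufficient conditions. The closest global results are those of Ahmad Ali et al. [2016, 2020] for semilinear equations and for the obstacle problem. They certify a stationary point as a global minimizer when its adjoint quantities pass an explicit test, and give no information otherwise. We start, as they do, by expanding the difference of two objective values, but Theorem 1.1 needs no test. Some loss is unavoidable, since Section 7 exhibits local minimizers that are not global; see Christof and Hafemeyer [2022] for nonuniqueness in tracking problems generally. Pokotylo and Manns [2026] compute lower bounds for bilinear control problems by relaxation. We know of no earlier sharp approximation factor that covers all stationary points of a nonconvex elliptic control problem, uniformly in the target and the control cost.

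Several ingredients have precedents. The constants $\kappa$ and $\alpha$ are those of the Kantorovich and Wielandt inequalities [Horn and Johnson, 2013, Section 7.4]. Matching control and observation underlies $\nu$-robust estimates for linear-quadratic problems [Zulehner, 2011], and combining state and adjoint into one complex field is a familiar device in that area. Estimate (5.3) below plays the role of the tangential cone condition of Hanke et al. [1995], but here it is proved and is global. Convex surrogates with constant-factor guarantees are known for the fitting of a single neuron [Diakonikolas et al., 2020].

Sections 2 and 3 contain the assumptions and the facts we quote. Section 4 bounds the failure of Betti reciprocity in a hardening material. Section 5 deduces the upper bounds, and Section 6 transfers Theorem 1.1 to Huber smoothing. The examples are constructed in Section 7.

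**Notation.** The symbols $(\cdot,\cdot)_\Omega$, $\|\cdot\|_\Omega$ and their counterparts on $\Gamma_N$ refer to $L^2$. We write $\|\tau\|_{\mathbb C^{-1}}^2=(\mathbb C^{-1}\tau,\tau)_\Omega$, $\tau^D$ for the deviator of $\tau$, and $t_+=\max(t,0)$. Quantities belonging to a competing control carry a star, and $\delta u=u-u^*$, $\delta p=p-p^*$, and so on.

## 2. Standing assumptions

**Assumption 2.1.** *The domain $\Omega$ is bounded and Lipschitz. The set $\Gamma_D$ is closed and has positive surface measure, and $\Omega\cup\Gamma_N$ is regular in the sense of Gröger [1989].*

**Assumption 2.2.** *The tensors $\mathbb C,\mathbb H\in L^\infty(\Omega;\mathcal L(\mathbb S))$ are symmetric and uniformly coercive. Moreover, $\tilde\sigma_0,\nu_1,\nu_2>0$ and $u_d\in L^2(\Omega;\mathbb R^3)$. There are no control or state constraints.*

In particular $1<K<\infty$. The constant $c_\Gamma$ is finite by the multiplicative trace inequality [Brenner and Scott, 2008, Theorem 1.6.6] and Korn's inequality.

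## 3. Known results

The form $a$ is coercive, and (1.1) has a unique solution [DHM, Lemma 3.1]. In terms of the stress $\sigma=\mathbb C(\varepsilon(u)-p)$, the inequality is equivalent to
$$(\sigma,\varepsilon(v))_\Omega=\langle\ell,v\rangle\quad\text{for all }v\in V,\qquad\varrho:=(\sigma-\mathbb Hp)^D\in\tilde\sigma_0\,\partial|p|\quad\text{a.e.}\tag{3.1}$$

Our examples use isotropic materials
$$\mathbb C\varepsilon=2\mu\,\varepsilon^D+b\operatorname{trace}(\varepsilon)I,\qquad\mathbb H=\frac{2\mu}{K-1}\,\mathbb I,\tag{3.2}$$
with smooth positive functions $\mu,b$ on $\overline\Omega$. Solving the inclusion in (3.1) then gives
$$p=P(\sigma):=\frac{K-1}{2\mu}\Big(1-\frac{\tilde\sigma_0}{|\sigma^D|}\Big)_+\sigma^D,\qquad\varepsilon(u)=E(\sigma):=\mathbb C^{-1}\sigma+P(\sigma).\tag{3.3}$$
Both $E$ and $E^{-1}$ are Lipschitz continuous and strongly monotone, uniformly in $x$.

**Lemma 3.1** ([Herzog et al., 2011, Theorem 1.1]). *Let $F:\Omega\times\mathbb S\to\mathbb S$ be measurable in $x$ with $F(\cdot,0)=0$, and uniformly Lipschitz and strongly monotone in its second argument. Then there is $s\in(2,3]$ such that the solution $u\in V$ of*
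$$(F(\cdot,\varepsilon(u)),\varepsilon(v))_\Omega=\langle\ell,v\rangle\quad\text{for all }v\in V$$
*is a Lipschitz function of $\ell\in W_D^{1,s'}(\Omega;\mathbb R^3)'$ with values in $W^{1,s}(\Omega;\mathbb R^3)$.*

Since $s\le3$, the loads in (1.2) embed continuously into this dual space. The lemma is used only to verify local minimality in the examples.

## 4. A reciprocity estimate

Call a stress–strain pair $(\tau,\varepsilon)\in S\times S$ *dissipative* if
$$q:=\varepsilon-\mathbb C^{-1}\tau\in Q\qquad\text{and}\qquad(\tau-\mathbb Hq,q)_\Omega\ge0.$$
Real multiples of dissipative pairs are dissipative. Adjoint states and differences of states both produce such pairs.

**Lemma 4.1.**

*(a) For two solutions of (1.1) with arbitrary loads, the pair $(\delta\sigma,\varepsilon(\delta u))$ is dissipative.*

*(b) If (1.6) holds and $\zeta=\mathbb C(\varepsilon(w)-r)$, then $(\zeta,\varepsilon(w))$ is dissipative and*
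$$(\zeta,\varepsilon(v))_\Omega=-(B^*u-y_d,B^*v)_U\quad\text{for all }v\in V.\tag{4.1}$$

*Proof.* In (a) we have $q=\delta p$, and $(\delta\sigma-\mathbb H\delta p,\delta p)_\Omega=(\delta\varrho,\delta p)_\Omega\ge0$ by monotonicity of the subdifferential. In (b) we have $q=r$. Testing (1.6) with $(0,r)$ gives $(\zeta-\mathbb Hr,r)_\Omega=(\pi,r)_\Omega\ge0$. Testing with $(v,0)$ gives (4.1). ∎

**Lemma 4.2.** *Let $(\tau,\varepsilon)$ be dissipative and $D=(\tau,\varepsilon)_\Omega$. Then*
$$K\|\tau\|_{\mathbb C^{-1}}^2+\|\varepsilon\|_{\mathbb C}^2\le(K+1)D\qquad\text{and}\qquad\|\varepsilon\|_{\mathbb C}^2\le KD.\tag{4.2}$$

*Proof.* Put $e=\|\tau\|_{\mathbb C^{-1}}^2$ and $m=(\tau,q)_\Omega$, so that $D=e+m$. By (1.4) and dissipativity,
$$\|q\|_{\mathbb C}^2\le(K-1)(\mathbb Hq,q)_\Omega\le(K-1)m.$$
Hence $\|\varepsilon\|_{\mathbb C}^2=e+2m+\|q\|_{\mathbb C}^2\le e+(K+1)m$, which is the first inequality. Inserting Young's inequality $Ke\ge2D-\|\varepsilon\|_{\mathbb C}^2/K$ into it gives the second. ∎

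For two elastic pairs the quantity $I$ in the next lemma vanishes, by Betti's theorem.

**Lemma 4.3.** *Let $(\tau_1,\varepsilon_1)$ and $(\tau_2,\varepsilon_2)$ be dissipative. Set $D_n=(\tau_n,\varepsilon_n)_\Omega$ and $I=(\tau_2,\varepsilon_1)_\Omega-(\tau_1,\varepsilon_2)_\Omega$. Then*
$$I^2\le\frac{(K-1)^2}K\,D_1D_2.$$

*Proof.* We have $D_n\ge0$ by (4.2), and
$$\int_\Omega(\tau_1+i\tau_2):(\varepsilon_1-i\varepsilon_2)\,dx=D_1+D_2+iI.$$
By the Cauchy–Schwarz and Young inequalities and (4.2), the modulus of this number is at most
$$\frac1{2\sqrt K}\sum_{n=1}^2\big(K\|\tau_n\|_{\mathbb C^{-1}}^2+\|\varepsilon_n\|_{\mathbb C}^2\big)\le\frac{K+1}{2\sqrt K}(D_1+D_2).$$
Therefore $|I|\le\frac{K-1}{2\sqrt K}(D_1+D_2)$. Now multiply the first pair by $t>0$ and the second by $1/t$. This leaves $I$ unchanged and replaces $D_1+D_2$ by $t^2D_1+t^{-2}D_2$. Taking the infimum over $t$ proves the claim. ∎

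## 5. Suboptimality bounds

For controls $z,z^*$ in (1.5), define two vectors in $U\times U$ by
$$\xi=(B^*u-y_d,\ \sqrt\nu\,z),\qquad\eta=(B^*\delta u,\ \sqrt\nu\,\delta z).$$
Then $2J(z)=\|\xi\|^2$ and $2J(z^*)=\|\xi-\eta\|^2$. For a linear state equation, stationarity would make $\xi$ and $\eta$ orthogonal. We show that their angle is controlled by the reciprocity defect. This is where collocation enters.

**Proposition 5.1.** *Suppose that $w\in V$ and $\zeta,\delta\sigma\in S$ satisfy (4.1) and*
$$\nu z=B^*w,\qquad(\delta\sigma,\varepsilon(v))_\Omega=(\delta z,B^*v)_U\quad\text{for all }v\in V.\tag{5.1}$$
*Set*
$$D_1=(\zeta,\varepsilon(w))_\Omega,\qquad D_2=(\delta\sigma,\varepsilon(\delta u))_\Omega,\qquad I=(\delta\sigma,\varepsilon(w))_\Omega-(\zeta,\varepsilon(\delta u))_\Omega .$$
*If*
$$I^2\le\frac{(k-1)^2}k\,D_1D_2\tag{5.2}$$
*for some $k\ge1$, then*
$$|(\xi,\eta)|\le\alpha(k)\|\xi\|\|\eta\|\qquad\text{and}\qquad J(z)\le\kappa(k)J(z^*).\tag{5.3}$$

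*Proof.* Write $\xi=(\xi_1,\xi_2)$ and $\eta=(\eta_1,\eta_2)$. Testing (4.1) and (5.1) with $w$ and with $\delta u$ gives
$$D_1=-\sqrt\nu\,(\xi_1,\xi_2)_U,\qquad D_2=\frac{(\eta_1,\eta_2)_U}{\sqrt\nu},\qquad I=(\xi,\eta).\tag{5.4}$$

We claim that all $\xi,\eta\in U\times U$ satisfy
$$-4(\xi_1,\xi_2)_U(\eta_1,\eta_2)_U+(\xi,\eta)^2\le\|\xi\|^2\|\eta\|^2.\tag{5.5}$$
By homogeneity we may assume $\|\xi\|=\|\eta\|=1$. Extend the inner product complex-bilinearly. Then
$$(-\xi_2+i\eta_1,\ \xi_1-i\eta_2)_U=-(\xi_1,\xi_2)_U+(\eta_1,\eta_2)_U+i(\xi,\eta),$$
and the modulus of the left side is at most $\frac12(\|\xi\|^2+\|\eta\|^2)=1$. The square of the real part is at least $-4(\xi_1,\xi_2)_U(\eta_1,\eta_2)_U$. This proves (5.5).

By (5.4) and (5.5), $4D_1D_2\le\|\xi\|^2\|\eta\|^2-I^2$. Inserting this into (5.2) yields
$$(k+1)^2I^2\le(k-1)^2\|\xi\|^2\|\eta\|^2,$$
which is the first assertion. Finally,
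$$\|\xi-\eta\|^2\ge\|\xi\|^2-2\alpha(k)\|\xi\|\|\eta\|+\|\eta\|^2\ge(1-\alpha(k)^2)\|\xi\|^2 .$$
This is the second assertion. ∎

*Proof of the bound in Theorem 1.1.* Let $z^*\in U$ be arbitrary. Conditions (4.1) and (5.1) hold by Lemma 4.1(b), (1.6) and (3.1). Lemmas 4.1 and 4.3 give (5.2) with $k=K$, so Proposition 5.1 applies. ∎

*Proof of Theorem 1.2(a).* We add a boundary tracking term whose target is the trace of the stationary displacement $u$ itself. Let $U=L^2(\Omega;\mathbb R^3)\times L^2(\Gamma_N;\mathbb R^3)$ with
$$\|(f,g)\|_U^2=\|f\|_\Omega^2+\frac{\nu_2}{\nu_1}\|g\|_{\Gamma_N}^2,$$
and let $B(f,g)$ be the load in (1.2). Then $B^*v=(v,\frac{\nu_1}{\nu_2}v|_{\Gamma_N})$. Choose
$$\nu=\nu_1,\qquad\ell_0=0,\qquad y_d=\Big(u_d,\frac{\nu_1}{\nu_2}u|_{\Gamma_N}\Big).$$
With these choices (1.3) becomes (1.6). Hence the first inequality in (5.3) holds with $k=K$, for any competitor $(f^*,g^*)$.

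Let $J$ denote the objective of (1.2), and put $d^2=\|\delta u\|_\Omega^2+\nu_1\|\delta f\|_\Omega^2+\nu_2\|\delta g\|_{\Gamma_N}^2$. The boundary component of $B^*u-y_d$ vanishes, so
$$\|\xi\|^2=2J(f,g),\qquad2J(f^*,g^*)=\|\xi\|^2-2(\xi,\eta)+d^2,\tag{5.6}$$
while
$$\|\eta\|^2=d^2+\frac{\nu_1}{\nu_2}\|\delta u\|_{\Gamma_N}^2.$$
By (4.2) and (5.4),
$$\|\varepsilon(\delta u)\|_{\mathbb C}^2\le KD_2\le\frac{K}{2\sqrt{\nu_1}}\|\eta\|^2 .$$
Together with (1.7) and $\|\delta u\|_\Omega\le d\le\|\eta\|$, this gives
$$\|\eta\|^2\le d^2+\omega d\|\eta\|\le(1+\omega)\,d\,\|\eta\|.$$
Thus $|(\xi,\eta)|\le\alpha(K)(1+\omega)\|\xi\|\,d$, and (5.6) implies
$$J(f^*,g^*)\ge\big(1-\alpha(K)^2(1+\omega)^2\big)J(f,g).$$
The factor on the right is positive precisely when $\omega<2/(K-1)$. ∎

*Proof of the bound in Theorem 1.3.* The functional (1.8) is continuous and strongly convex, so it has a unique minimizer. Its optimality condition is (1.1) with $\ell=\ell_0+B\hat z$. Hence $(\hat u,\hat p)$ is the state of $\hat z$.

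Put $k=\sqrt K$, $y=B^*\hat u-y_d$, $w=-k\,w_y$ and $\zeta=k^{-1}\mathbb C\varepsilon(w)$. Then (4.1) and (5.1) hold for $z=\hat z$ and any competitor. Moreover,
$$I=\big(\delta\sigma-k^{-1}\mathbb C\varepsilon(\delta u),\ \varepsilon(w)\big)_\Omega,\qquad D_1=k^{-1}\|\varepsilon(w)\|_{\mathbb C}^2.$$
The Cauchy–Schwarz inequality, Lemma 4.1(a) and (4.2) give
$$I^2\le D_1\Big(k\|\delta\sigma\|_{\mathbb C^{-1}}^2-2D_2+k^{-1}\|\varepsilon(\delta u)\|_{\mathbb C}^2\Big)\le(k+k^{-1}-2)\,D_1D_2.$$
This is (5.2) with $k=\sqrt K$, and Proposition 5.1 applies. ∎

**Remark 5.2.** These proofs use only the convexity of $j$. They therefore apply to other yield conditions, and to each step of an instantaneous control strategy, where $j(q)$ becomes $j(q-p_{\rm old})$. They also apply when $V$ and $Q$ are replaced by finite element subspaces, with the same constants and with the discrete infimum on the right.

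## 6. Regularized control problems

DHM replace (1.1) by the equation
$$a(u,p;v,q)+(h_\gamma(p),q)_\Omega=\langle\ell,v\rangle\quad\text{for all }(v,q)\in V\times Q.\tag{6.1}$$
Their Huber-type function $h_\gamma:\mathbb Q\to\mathbb Q$ is $C^1$, and its derivative is symmetric with $0\le h_\gamma'\le\gamma\mathbb I$. This follows from [DHM, (4.4), (4.6), (4.8), (4.10)], and we use nothing else about $h_\gamma$. Let $J_\gamma$ be the objective of (1.5) with (6.1) as the state equation.

**Corollary 6.1.** *Let $z$ satisfy (1.6) with the state from (6.1) and $\pi=h_\gamma'(p)r$. Then $J_\gamma(z)\le\kappa(K)\inf J_\gamma$. For a homogeneous isotropic material with $\mathbb H=k_1\mathbb I$, the constant $K$ may be replaced by*
$$K_\gamma=1+\frac{2\mu\gamma}{k_1(2\mu+k_1+\gamma)}<K.$$

*Proof.* Let $(\tau,q)$ be either $(\zeta,r)$ or $(\delta\sigma,\delta p)$. In both cases $(\tau-\mathbb Hq)^D=Tq$ a.e., where $T$ is symmetric and $0\le T\le\gamma\mathbb I$. Indeed, $T=h_\gamma'(p)$ in the first case and $T=\int_0^1h_\gamma'(p^*+t\,\delta p)\,dt$ in the second. So both stress–strain pairs are dissipative, and Lemma 4.3 and Proposition 5.1 give the first claim.

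In the isotropic case define a second material by
$$\mathbb C_\gamma^{-1}\tau=\mathbb C^{-1}\tau+\frac{\tau^D}{k_1+\gamma},\qquad\mathbb H_\gamma=\frac{k_1(k_1+\gamma)}\gamma\,\mathbb I .$$
Its constant (1.4) is $K_\gamma$. The strain $\mathbb C^{-1}\tau+q$ equals $\mathbb C_\gamma^{-1}\tau+q'$ with $q'=(\gamma\mathbb I-T)q/(k_1+\gamma)$, and
$$(\tau-\mathbb H_\gamma q'):q'=\gamma^{-1}\,q:T(\gamma\mathbb I-T)q\ge0.$$
Both pairs are thus dissipative for the second material, so Lemma 4.3 yields (5.2) with $k=K_\gamma$. ∎

**Remark 6.2.** The experiment in [DHM, Section 8] uses $\gamma=10^4$, for which $K_\gamma\approx1.059$ and $\kappa(K_\gamma)<1.001$. It controls three traction components on a face but tracks only two displacement components there, so it is not collocated. It becomes collocated if the third traction component is treated as a dead load. Each of its stationary points is therefore within 0.1% of the best regularized objective value among tractions with the same third component. We make no claim about other tractions.

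## 7. Sharpness

Throughout this section $K>1$ is fixed and the material has the form (3.2).

### 7.1. One actuator

Let $\Omega=(0,1)^3$ with $\Gamma_D$ the face $x_3=0$. Take $\mu,b$ constant with $2\mu=\tilde\sigma_0^2$, and put
$$\hat\sigma=\frac{\tilde\sigma_0}{\sqrt2}(e_1\otimes e_3+e_3\otimes e_1),\qquad u_0=\frac{\tilde\sigma_0}{\sqrt2\,\mu}\,x_3e_1 .$$
Let $U=\mathbb R$, $\ell_0=0$ and $B^*v=(\hat\sigma,\varepsilon(v))_\Omega$, so that $Bz$ is a shear traction. Then $\mathbb C\varepsilon(u_0)=\hat\sigma$, $B^*u_0=1$ and $N=1$. By (3.3), a control $z\ge0$ produces the stress $z\hat\sigma$ and the displacement $(z+(K-1)(z-1)_+)u_0$.

Choose $y_d=1+K$. Then
$$2J(z)=K^2(z-2)^2+\nu z^2\qquad\text{for }z\ge1.$$
If $\nu<K^2$, this expression is minimal at $z^*=2K^2/(K^2+\nu)>1$, and
$$\frac{J(1)}{J(z^*)}=\frac{(K^2+\nu)^2}{4K^2\nu}=\kappa(K^2/\nu).$$

For $\nu=K$, the control $z=1$ satisfies (1.6) with $w=Ku_0$, $r=0$ and $\pi=K\hat\sigma$. This gives equality in Theorem 1.1.

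For $\nu=K^{3/2}$, the control $z=1$ and its state satisfy $z=-\nu^{-1}\sqrt K\,N(B^*u-y_d)$. This state therefore minimizes (1.8), and $\hat z=1$. This gives equality in Theorem 1.3.

**Remark 7.1.** Now take $y_d=0$, so that $\inf J=0<J(1)$. At $z=1$ we have $p=0$ and $\varrho=\hat\sigma$. Set
$$w=\nu u_0,\qquad r=\frac{\nu+1}{2\mu}\,\hat\sigma,\qquad\pi=-\hat\sigma-\mathbb Hr .$$
Both equations in (1.6) hold, and $r$ is a multiple of $\varrho$. So the complementarity relations [DHM, (1.4e), (1.4f), (1.4h)] hold as well, and only the sign condition fails. Weak stationarity thus admits no finite factor.

### 7.2. A criterion for local minimality

**Lemma 7.2.** *Let $(f,g)$ satisfy (1.3) with $r=0$ and $\varepsilon(w)\in L^\infty$, and suppose that $\|\sigma^D\|_{L^\infty}<\tilde\sigma_0$. Then $(f,g)$ is a strict local minimizer of (1.2).*

*Proof.* By (5.4) and (5.6), every competitor satisfies $2J(f^*,g^*)-2J(f,g)=d^2-2I$. Since $p=0$ and $\zeta=\mathbb C\varepsilon(w)$, we have $I=(\zeta,p^*)_\Omega$.

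Let $\epsilon=\tilde\sigma_0-\|\sigma^D\|_{L^\infty}$, and take $s>2$ from Lemma 3.1 with $F=E^{-1}$. By (3.3),
$$|p^*|\le C(|\delta\sigma|-\epsilon)_+\le C\epsilon^{1-s}|\delta\sigma|^s .$$
Hence $|I|\le C\|\delta\sigma\|_{L^s}^s\le Cd^s$. As $d$ is equivalent to the distance between the two controls, the claim follows. ∎

### 7.3. Proof of Theorem 1.2(b)

We reproduce the example of Section 7.1 by a wide, stiff plate attached to two walls through thin, soft layers.

*Step 1. The body.* Fix $n\in\mathbb N$ and $\theta\in(0,1)$. For $x_3\in[-1,1]$ define
$$\phi(x_3)=1-\frac{\cosh nx_3}{\cosh n},\qquad\tau(x_3)=-\int_0^{x_3}\phi,\qquad\mu=b=\frac\tau{\phi'}.$$
Both $\tau$ and $\phi'$ are odd and analytic, negative on $(0,1]$, and have a simple zero at $0$. So $\mu$ is smooth and positive, and $-(\mu\phi')'=\phi$. Put $\tau_1=\max|\tau|=|\tau(1)|$.

With $x'=(x_1,x_2)$, let $\Omega=\{|x'|<L\}\times(-1,1)$, $\Gamma_N=\emptyset$ and $\nu_1=K$. In Steps 1–3, constants may depend on $n$, $\theta$, $K$ and $\tilde\sigma_0$, but not on $L$.

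Choose a smooth cutoff $\chi$ with values in $[0,1]$ and support in $[\sqrt L,L-\sqrt L]$. We require $\chi=1$ on $[2\sqrt L,L-2\sqrt L]$, and that its derivatives of orders one to four are $O(L^{-1/2})$. The field
$$\psi(x')=\chi(|x'|)\,\frac{(-x_2,x_1,0)}{|x'|}$$
is divergence free, and its derivatives of orders one to four are $O(L^{-1/2})$. It has unit length outside a subset of $\Omega$ of measure $O(L^{3/2})$.

Let $Av=-\operatorname{div}\mathbb C\varepsilon(v)$. For any smooth $\varphi(x_3)$ and any smooth horizontal divergence-free field $\tilde\psi(x')$,
$$A(\varphi\tilde\psi)=-(\mu\varphi')'\,\tilde\psi-\mu\varphi\,\Delta\tilde\psi.\tag{7.1}$$

*Step 2. The local minimizer.* With $c=\theta\tilde\sigma_0/(\sqrt2\,\tau_1)$, set
$$u=c\phi\psi,\qquad f=Au=c\phi(\psi-\mu\Delta\psi),\qquad w=Kf,\qquad u_d=u+Aw.$$
Both $u$ and $w$ are smooth and vanish on $\partial\Omega$. The stress is
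$$\sigma=\mathbb C\varepsilon(u)=c\tau(\psi\otimes e_3+e_3\otimes\psi)+O(L^{-1/2}),$$
so $|\sigma|\le\theta\tilde\sigma_0+O(L^{-1/2})$. For large $L$, the pair $(u,0)$ is therefore the state of $f$. System (1.3) holds with $r=0$ and $\pi=(\mathbb C\varepsilon(w))^D$, and $f$ is a strict local minimizer by Lemma 7.2. By (7.1), uniformly in $\Omega$,
$$f=c\phi\psi+O(L^{-1/2}),\qquad u_d=(1+K)c\phi\psi+O(L^{-1/2}).\tag{7.2}$$

*Step 3. The competitor.* Let $t=2K/(K+1)$ and $f^*=tf$, with displacement $u^*$ and stress $\sigma^*$. Define
$$G=t+(K-1)\Big(t-\frac{\tau_1}{\theta|\tau|}\Big)_+,\qquad\phi^*(x_3)=\int_{-1}^{x_3}G\phi',\qquad\tilde u=c\phi^*\psi .$$
Since $G$ is even and bounded, $\phi^*(\pm1)=0$ and $\tilde u\in V$.

By (3.3), the residual $\mathcal R=\varepsilon(\tilde u)-E(t\sigma)$ is $O(L^{-1/2})$ where $|\psi|=1$, and it is $O(1)$ elsewhere. Hence $\|\mathcal R\|_\Omega=O(L^{3/4})$. The stresses $\sigma^*$ and $t\sigma$ balance the same load, so their difference is orthogonal to
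$$\varepsilon(u^*-\tilde u)=E(\sigma^*)-E(t\sigma)-\mathcal R .$$
Strong monotonicity of $E$ gives $\|\sigma^*-t\sigma\|_\Omega\le C\|\mathcal R\|_\Omega$. Lipschitz continuity then gives $\|\varepsilon(u^*-\tilde u)\|_\Omega\le C\|\mathcal R\|_\Omega$.

For $v\in H_0^1(\Omega;\mathbb R^3)$ we have $\|v\|_\Omega\le2\|\partial_3v\|_\Omega\le2\sqrt2\,\|\varepsilon(v)\|_\Omega$. Thus $\|u^*-\tilde u\|_\Omega=o(L)$. Together with (7.2) this yields
$$\lim_{L\to\infty}\frac{J(f)}{J(f^*)}=\frac{(K^2+K)\|\phi\|^2}{\|\phi^*-(1+K)\phi\|^2+Kt^2\|\phi\|^2},\tag{7.3}$$
where the norms are those of $L^2(-1,1)$.

*Step 4. Thin layers.* As $n\to\infty$, we have $\phi\to1$ boundedly on $(-1,1)$ and $|\tau|\to|x_3|$ uniformly. The measure $|\phi'|\,dx_3$ concentrates at $\pm1$, with unit mass at each point. Therefore $\phi^*\to t+(K-1)(t-1/\theta)_+$ boundedly on $(-1,1)$.

As $\theta\to1$, this constant tends to $1+K(t-1)$. The right side of (7.3) then tends to
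$$\frac{K^2+K}{K^2(t-2)^2+Kt^2}=\kappa(K).$$
Since $J(f)/J(f^*)\le J(f)/\inf J\le\kappa(K)$, the assertion follows. ∎

### 7.4. Proof of Theorem 1.2(c)

We construct a body whose elastic and fully plastic responses to a pressure are almost orthogonal in $L^2(\Omega)$.

*Step 1. The body.* Let $\Omega=\{1<|x|<R\}$, with $\Gamma_N$ the inner and $\Gamma_D$ the outer sphere. Take $\mu=21/(4|x|)$ and $b=5/|x|$. For $k\in\{1,K\}$, let $\mathbb C_k$ be the tensor $\mathbb C$ with $\mu$ replaced by $\mu/k$.

For a radial field $v=\varphi(\log|x|)\,x/|x|$, the energy $(\mathbb C_k\varepsilon(v),\varepsilon(v))_\Omega$ is a constant multiple of
$$\int_0^{\log R}\Big(5(\varphi'+2\varphi)^2+\frac7k(\varphi'-\varphi)^2\Big)\,dt.$$
The Euler–Lagrange equation is $\varphi''=\beta_k^2\varphi$ with
$$\beta_k^2=\frac{20+7/k}{5+7/k},\qquad\text{so that}\quad\beta_1=\tfrac32<\beta_K .$$
The fields
$$\Phi_k=\big(|x|^{-\beta_k}-R^{-2\beta_k}|x|^{\beta_k}\big)\frac{x}{|x|}\in V$$
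therefore satisfy
$$(\mathbb C_k\varepsilon(\Phi_k),\varepsilon(v))_\Omega=(g_k,v)_{\Gamma_N}\quad\text{for all }v\in V,$$
where $g_k$ is a nonzero constant multiple of $x$.

As $R\to\infty$, we have $\|\Phi_1\|_\Omega\to\infty$, while $\|\Phi_K\|_\Omega$ and $(\Phi_1,\Phi_K)_\Omega$ have finite positive limits. Let $\Psi$ be the $L^2$-projection of $\Phi_K$ onto the orthogonal complement of $\Phi_1$. Then
$$\frac{\|\Psi\|_\Omega}{\|\Phi_K-\Psi\|_\Omega}\to\infty\qquad\text{as }R\to\infty.\tag{7.4}$$

*Step 2. The local minimizer.* Fix $R$, and define $w_1,u_1\in V$ by
$$(\mathbb C\varepsilon(w_1),\varepsilon(v))_\Omega=(\Psi,v)_\Omega,\qquad(\mathbb C\varepsilon(u_1),\varepsilon(v))_\Omega=(w_1,v)_\Omega\quad\text{for all }v\in V.$$
By uniqueness and rotational symmetry both fields are radial. They solve ordinary differential equations and are thus smooth on $\overline\Omega$. Testing the first equation with $\Phi_1$ gives $(g_1,w_1)_{\Gamma_N}=(\Psi,\Phi_1)_\Omega=0$. Hence $w_1=0$ on $\Gamma_N$.

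For $M>0$ put
$$\nu_1=M^2,\quad\nu_2=M^{-2},\quad f=\frac{w_1}M,\quad g=0,\quad u=\frac{u_1}M,\quad w=Mw_1,\quad u_d=u+M\Psi.$$
For large $M$ the stress stays uniformly below the yield limit, so $(u,0)$ is the state of $(f,g)$. System (1.3) holds with $r=0$ and $\pi=(\mathbb C\varepsilon(w))^D$. By Lemma 7.2, $(f,g)$ is a strict local minimizer, and
$$2J(f,g)\ge M^2\|\Psi\|_\Omega^2 .$$

*Step 3. The competitor.* Take $(f^*,g^*)=(0,Mg_K)$. Eliminating $p^*$ from the definitions of $\sigma^*$ and $\varrho^*$ gives
$$\sigma^*=\mathbb C_K\varepsilon(u^*)+\frac{K-1}K\varrho^*,\qquad|\varrho^*|\le\tilde\sigma_0.$$
Consequently
$$(\mathbb C_K\varepsilon(u^*-M\Phi_K),\varepsilon(v))_\Omega=-\frac{K-1}K(\varrho^*,\varepsilon(v))_\Omega\quad\text{for all }v\in V,$$
and $u^*-M\Phi_K$ is bounded in $V$ independently of $M$. It follows that
$$2J(f^*,g^*)=M^2\|\Phi_K-\Psi\|_\Omega^2+O(M).$$
Letting first $M\to\infty$ and then $R\to\infty$, we conclude from (7.4) that $J(f,g)/J(f^*,g^*)$ is unbounded. ∎

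The materials in Sections 7.3 and 7.4 are inhomogeneous. We do not know whether parts (b) and (c) of Theorem 1.2 remain true for homogeneous ones.
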